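\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\seq}{\Sigma_{\mathrm{seq},n}}
\newcommand{\adj}{\Sigma_{\mathrm{adj},n}}

\title{A short proof that multivariate initial sequence estimators
are conservative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Initial sequence estimators are used to assess the error of Markov chain
Monte Carlo (MCMC) averages. Dai and Jones \cite{DJ} introduced a
multivariate version, and their main theorem says that its determinant is
asymptotically at least that of the true covariance matrix. We give a short
proof based on log-concavity of the determinant. It covers their adjusted
estimator at the same time, and it removes two nondegeneracy assumptions
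made in the original proof. Two small examples show that these assumptions
can fail.
\end{abstract}

\section{Introduction}

An MCMC estimate of several means should be reported with an estimate of its
covariance matrix. Underestimation is the more harmful error, because it
yields confidence regions that are too small and simulations that stop too
soon. It is therefore useful to know that an estimator is conservative in
the limit.

Batch means and spectral estimators are consistent under suitable mixing and
moment conditions \cite{VFJ18,VFJ19}. For reversible chains, Geyer
\cite{Geyer} obtained conservative univariate estimators under weaker
conditions. Kosorok \cite{Kosorok} extended them to vectors by truncating
the autocovariance series according to a smallest eigenvalue, whereas Dai
and Jones \cite{DJ} truncate when a determinant stops growing. Their
guarantee is surveyed in \cite{FK} and invoked for parallel chains in
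\cite{AV}. More recently, Banerjee and Vats \cite{BV} proved an analogous
guarantee for a different estimator under a strong invariance principle, and
Song and Berg \cite{SB} constructed a consistent estimator under geometric
ergodicity. The only proof of the Dai--Jones theorem that we know of is the
original one. We now set out what it asserts.

Consider a Harris ergodic chain $X_0,X_1,\ldots$ that is reversible with
respect to a distribution $F$, and a function $g$ with values in
$\mathbb{R}^p$. The mean $\mu=\mathrm{E}_F\,g$ is estimated by
$\mu_n=n^{-1}\sum_{i=1}^n g(X_i)$, and the error is described by the central
limit theorem
\begin{equation}\label{eq:clt}
\sqrt n\,(\mu_n-\mu)\rightsquigarrow\mathcal{N}_p(0,\Sigma).
\end{equation}
Volumes of confidence ellipsoids and effective sample sizes involve $\Sigma$
only through its determinant $|\Sigma|$, the generalized variance. The main
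result of \cite{DJ}, Theorem~2 there, is that their estimator $\seq$
satisfies $\liminf_n|\seq|\ge|\Sigma|$ almost surely.

The original proof locates the random indices at which the estimator starts
and stops. We avoid this by bounding the estimator wherever it stops. Extend
the step at which it stops along a straight line, up to a fixed index $K$.
The log-determinant is concave along this line, so if it does not rise at
the first step it is no higher at the end. On the other hand, the true
increments decrease, so in the limit the end of the line dominates the true
$K$th partial sum.

Section~\ref{sec:notation} gives the assumptions and the one consequence of
reversibility that we need. Section~\ref{sec:method} defines the estimators,
states the theorems and compares the argument with earlier ones.
Section~\ref{sec:examples} contains the examples. The proofs are in the
appendices.

\section{Notation and background}\label{sec:notation}

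For symmetric matrices, $A\succeq B$ and $A\succ B$ mean that $A-B$ is
positive semi-definite and positive definite, respectively. The transition
kernel $P$ satisfies $F(dx)P(x,dy)=F(dy)P(y,dx)$, and
$\mathrm{E}_F\|g\|^2<\infty$. As in \cite{DJ}, take $X_0\sim F$. For
integers $t,i,m\ge0$ put
\[
\gamma_t=\mathrm{cov}\{g(X_0),g(X_t)\},\qquad
\Gamma_i=\gamma_{2i}+\gamma_{2i+1},\qquad
\Sigma_m=-\gamma_0+2\sum_{i=0}^m\Gamma_i .
\]
The remaining standing assumptions of \cite{DJ} are that the autocovariance
series converges and that $\Sigma$ is positive definite. We use them in the
form
\begin{equation}\label{eq:limit}
\lim_{m\to\infty}\Sigma_m=\Sigma\succ0 .
\end{equation}
This limit is the matrix in \eqref{eq:clt}; see \cite{KV}.

\begin{proposition}\label{prop}
The matrices $\gamma_t$ are symmetric, and $\Gamma_i\succeq\Gamma_{i+1}$ for
every $i\ge0$. Consequently
\begin{equation}\label{eq:tangent}
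\Sigma_m+2(K-m)\Gamma_{m+1}\succeq\Sigma_K\qquad(0\le m\le K).
\end{equation}
\end{proposition}

\begin{proof}
This is proved in Appendix~\ref{app:prop}.
\end{proof}

\section{Estimation method}\label{sec:method}

The sample autocovariances are
\[
\gamma_{n,t}=\frac1n\sum_{i=1}^{n-t}
\{g(X_i)-\mu_n\}\{g(X_{i+t})-\mu_n\}^\top .
\]
For $0\le i,m\le\lfloor n/2-1\rfloor$, let $\Gamma_{n,i}$ be the symmetric
part of $\gamma_{n,2i}+\gamma_{n,2i+1}$, and put
\[
\Sigma_{n,m}=-\gamma_{n,0}+2\sum_{i=0}^m\Gamma_{n,i}.
\]

\subsection{The estimators and their validity}

The rule of Dai and Jones starts at the first index $s_n$ with
$\Sigma_{n,s_n}\succ0$ and advances while the determinant grows. Thus it
ends at the largest $t_n\in\{s_n,\ldots,\lfloor n/2-1\rfloor\}$ for which
\[
|\Sigma_{n,s_n}|<|\Sigma_{n,s_n+1}|<\cdots<|\Sigma_{n,t_n}|.
\]
Their multivariate initial sequence estimator is $\seq=\Sigma_{n,t_n}$. The
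following theorems are numbered as in \cite{DJ} and need only the
assumptions of Section~\ref{sec:notation}.

\begin{theorem}\label{th:exists}
Almost surely, $s_n$ exists for all sufficiently large $n$.
\end{theorem}

\begin{theorem}\label{th:main}
Almost surely, $\liminf_{n\to\infty}|\seq|\ge|\Sigma|$.
\end{theorem}

For a symmetric matrix $A$, let $A^+$ be obtained by replacing its negative
eigenvalues with zero. Then $A^+\succeq A$ and $A^+\succeq0$. The adjusted
estimator of \cite{DJ} is
\[
\adj=\Sigma_{n,s_n}+2\sum_{i=s_n+1}^{t_n}\Gamma_{n,i}^+ .
\]

\begin{theorem}\label{th:adj}
Almost surely, $\liminf_{n\to\infty}|\adj|\ge|\Sigma|$.
\end{theorem}

\begin{proof}
The three theorems are proved together in Appendix~\ref{app:theorems}.
\end{proof}

\begin{remark}
Theorem~1 of \cite{DJ} also asserts that $s_n\to m_0$ almost surely, where
$m_0$ is the first index with $\Sigma_{m_0}\succ0$. We do not use this. It
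is false in general (Section~\ref{sub:two}) and true under assumption (b)
below (Remark~\ref{rem:start}).
\end{remark}

\subsubsection{Related arguments}

The proof in \cite{DJ} follows the pattern of Geyer's univariate result
\cite[Theorem~3.2]{Geyer}. It uses spectral measures to make the $\Gamma_i$
strictly positive definite, and eigenvalue inequalities to make $|\Sigma_m|$
strictly increasing from $m_0$ on. It then transfers these strict
inequalities to the sample to get $s_n\to m_0$ and $t_n\to\infty$. This
takes two propositions, seven lemmas and two further assumptions:
\begin{enumerate}
\item[(a)] no combination $v^\top g(X_i)$ with $v\ne0$ is serially
uncorrelated (this is their (A.9), which is applied to every $v^\top g$);
\item[(b)] if $m_0\ge1$, then almost surely $\Sigma_{n,m_0-1}$ fails to be
positive definite for all large $n$ (their Lemma~7 and Remark~2).
\end{enumerate}
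None of these steps, and neither assumption, is needed here.

Theorem~\ref{th:adj} is deduced in \cite{DJ} from $\adj\succeq\seq$. That
relation orders the determinants when $\seq\succeq0$, which the stopping
rule alone does not ensure, since two eigenvalues can turn negative in one
step. We instead compare both estimators with a partial sum that is shown
to be positive definite.

Several ingredients are borrowed. The monotonicity in
Proposition~\ref{prop} is due to Geyer \cite[Theorem~3.1]{Geyer} for $p=1$;
for matrices see \cite{Kosorok} and \cite[Proposition~1]{DJ}. We prove it
with the polynomial factorization used in \cite{DJ}. Fixing $K$, letting
$n\to\infty$ and then letting $K\to\infty$ is also the scheme of
\cite{Geyer,DJ}. Log-concavity of the determinant is classical \cite{Fan},
and bounding a concave function by linear extrapolation is a standard device
of convex optimization. Our contribution is to apply that device to the
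sample partial sums, in Lemma~\ref{lem}.

\section{Examples}\label{sec:examples}

The two chains below satisfy the assumptions of Section~\ref{sec:notation}
but lie outside the original proof. They play no part in ours.

\subsection{A two-state chain}\label{sub:two}

Let $X_i\in\{-1,1\}$ change sign with probability $3/4$ at each step, and
let $g(x)=x$. Then $\gamma_t=(-1/2)^t$, so $\Sigma_0=0$, $\Sigma_1=1/4$,
$\Sigma=1/3$ and $m_0=1$. Expanding
$\Sigma_{n,0}=\gamma_{n,0}+2\gamma_{n,1}$ gives
\[
n\Sigma_{n,0}=\sum_{i=1}^{n-1}(1+2X_iX_{i+1})
+1-(3n+2)\mu_n^2+2\mu_n(X_1+X_n).
\]
The summands are independent and identically distributed, with mean $0$ and
variance $3$. The other terms are bounded in probability by \eqref{eq:clt}.
Hence $\sqrt n\,\Sigma_{n,0}\rightsquigarrow\mathcal{N}(0,3)$ and
$\Pr(s_n=0)\to1/2$. Assumption (b) fails, and $s_n$ does not converge to
$m_0$ even in probability.

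\subsection{An uncorrelated component}

Add to this chain a second coordinate that is redrawn independently and
uniformly from $\{-1,1\}$ at each step, and let $g$ be the identity. Then
$\Sigma=\mathrm{diag}(1/3,1)\succ0$, but
$\Gamma_i=\mathrm{diag}(4^{-i}/2,0)$ is singular for all $i\ge1$. So (a) can
fail for a process that is itself serially correlated.

\subsection{Discussion}

The data enter the proof only through the convergence
$\gamma_{n,t}\to\gamma_t$ at each fixed lag. The theorems therefore remain
true for any strongly consistent autocovariance estimates that are symmetric
at lag zero. Like the original results, they are lower bounds and do not
assert consistency of $\seq$.

\appendix
\section*{Appendices}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Proposition 1}\label{app:prop}

By Jensen's inequality and reversibility, $P$ is a self-adjoint contraction
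of $L^2(F)$. The $(j,k)$ entry of $\gamma_t$ is
$\langle g_j-\mu_j,P^t(g_k-\mu_k)\rangle$, where $j$ and $k$ index
coordinates, so $\gamma_t$ is symmetric. For $v\in\mathbb{R}^p$ put
$f=v^\top(g-\mu)$ and $h=P^i(I+P)f$. Since $1+x-x^2-x^3=(1+x)^2(1-x)$,
\[
v^\top(\Gamma_i-\Gamma_{i+1})v
=\langle f,P^{2i}(I+P)^2(I-P)f\rangle
=\langle h,h\rangle-\langle h,Ph\rangle\ge0 .
\]
Therefore
$\Sigma_K-\Sigma_m=2\sum_{i=m+1}^K\Gamma_i\preceq2(K-m)\Gamma_{m+1}$. \qed

\subsection{Proofs of Theorems 1--3}\label{app:theorems}

We use two familiar facts. For $A,B\succ0$ and $0\le\theta\le1$,
\begin{equation}\label{eq:det}
B\succeq A\ \Longrightarrow\ |B|\ge|A|,
\qquad\qquad
|(1-\theta)A+\theta B|\ge|A|^{1-\theta}|B|^\theta .
\end{equation}
Multiplying on both sides by $A^{-1/2}$ reduces them to the case $A=I$. They
then follow by taking the product, over the eigenvalues $\lambda$ of $B$, of
$\lambda\ge1$ and of $1-\theta+\theta\lambda\ge\lambda^\theta$,
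respectively.

The next lemma is deterministic.

\begin{lemma}\label{lem}
Fix integers $K\ge0$ and $n\ge2K+4$, and suppose that the matrices
\[
T_{n,m}=\Sigma_{n,m}+2(K-m)\Gamma_{n,m+1},\qquad 0\le m\le K,
\]
are positive definite. Then $s_n$ exists, and both $|\seq|$ and $|\adj|$ are
at least $\min_{0\le m\le K}|T_{n,m}|$.
\end{lemma}

\begin{proof}
Since $\Sigma_{n,K}=T_{n,K}\succ0$, the index $s_n$ exists and $s_n\le K$.
For $m<K$,
\begin{equation}\label{eq:convex}
\Sigma_{n,m+1}=(1-\theta)\Sigma_{n,m}+\theta T_{n,m},
\qquad \theta=\frac1{K-m}\in(0,1].
\end{equation}
By induction, $\Sigma_{n,m}\succ0$ for $s_n\le m\le K$.

Now take $m=\min(t_n,K)$. If $m<K$, the rule stopped at $m$, so
\eqref{eq:convex} and \eqref{eq:det} give
\[
|\Sigma_{n,m}|\ge|\Sigma_{n,m+1}|
\ge|\Sigma_{n,m}|^{1-\theta}|T_{n,m}|^\theta .
\]
Hence $|\Sigma_{n,m}|\ge|T_{n,m}|$, and for $m=K$ this holds with equality.
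Finally, $|\seq|\ge|\Sigma_{n,m}|$ because the determinants increase from
$s_n$ to $t_n$, and $|\adj|\ge|\Sigma_{n,m}|$ because
$\adj\succeq\Sigma_{n,m}\succ0$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:exists}--\ref{th:adj}]
A stationary Harris ergodic chain is an ergodic process. Expand the product
in $\gamma_{n,t}$ and apply Birkhoff's ergodic theorem to the integrable
sequences $g(X_i)$ and $g(X_i)g(X_{i+t})^\top$. This shows that, almost
surely, $\gamma_{n,t}\to\gamma_t$ for every $t$. Fix such a sample path.

By \eqref{eq:limit}, $\Sigma_K\succ0$ for all large $K$. Fix such a $K$. For
$0\le m\le K$, inequality \eqref{eq:tangent} gives
\[
\lim_{n\to\infty}T_{n,m}=\Sigma_m+2(K-m)\Gamma_{m+1}\succeq\Sigma_K\succ0 .
\]
So Lemma~\ref{lem} applies for all large $n$. In particular $s_n$ exists,
and both $\liminf_n|\seq|$ and $\liminf_n|\adj|$ are at least
\[
\min_{0\le m\le K}\,\lim_{n\to\infty}|T_{n,m}|\ge|\Sigma_K| ,
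\]
by \eqref{eq:det}. Let $K\to\infty$.
\end{proof}

\begin{remark}\label{rem:start}
The same proof gives $s_n\to m_0$ under assumption (b). For large $n$ we
have $\Sigma_{n,m_0}\succ0$, so $s_n\le m_0\le K$. If $s_n<m_0$, the
induction after \eqref{eq:convex} gives $\Sigma_{n,m_0-1}\succ0$, which (b)
excludes for large $n$.
\end{remark}

\begin{remark}
The theorems hold for any initial distribution, with $\gamma_t$ still
computed under $F$. The event that the ergodic averages above converge to
their stationary means is shift invariant. Since the law of $X_k$ tends to
$F$ in total variation \cite[Theorem~13.3.3]{MT}, this event has probability
one from every start.
\end{remark}

\end{document}
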